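# How Many Multiplicative Updates Are Needed to Learn a Linear Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear multiplicative update is gradient descent in which every weight has its own learning rate, and the rates are refreshed from the current weights on every trial. We ask how many of these refreshes are needed, and answer up to constant factors. With $n$ inputs, $\Theta(n/\ln n)$ refreshes are necessary and sufficient to come within any fixed factor greater than 1 of the loss bounds of the Exponentiated Gradient (EG) algorithm, on sequences of unlimited length and with any amount of noise. More generally, we determine the number of refreshes as a function of $n$, the number of trials, and the desired bound, over the range from EG to gradient descent. The results cover square loss, absolute loss, and classification. The lower bound allows a refresh to perform any computation.

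## 1. Introduction

We study how often an online algorithm for learning linear functions has to update multiplicatively. Our starting point is the Linear Multiplicative Update (LMU) of Bylander (2011),

$$w_{t+1,i}=w_{t,i}+w_{t,i}z_{t,i},$$

where $z_{t,i}$ is the step that gradient descent would take. LMU differs from gradient descent only in the factor $w_{t,i}$ in front of this step. If that factor is replaced by a stored copy, the algorithm is gradient descent on rescaled inputs until the copy is refreshed.

The number of refreshes is of interest because it is all that separates two very different guarantees. For targets with a bounded sum of weights, gradient descent never refreshes and has extra loss proportional to $n$. LMU, its quadratic counterpart QMU, and EG (Kivinen & Warmuth, 1997) refresh on every trial and have extra loss proportional to $\ln n$.

We give an algorithm and a matching lower bound for the range in between. On long sequences, $m$ refreshes improve on gradient descent by a factor of $\Theta(m)$, until the bound of EG is reached. In particular, finitely many refreshes suffice for an infinite sequence. On shorter sequences fewer are needed, and we determine how many.

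The closest earlier results concern the case of no refreshes. Kivinen et al. (1997) proved a lower bound linear in $n$ for algorithms that stay in the span of the instances, and Warmuth & Vishwanathan (2005) extended this to kernels. Warmuth et al. (2024) show that one rescaling of the inputs already helps on a stochastic problem with one relevant input. Our lower bound shows that in the worst case any constant number of rescalings gains only a constant factor.

Other work limits changes to the weight vector itself. With $m$ changes in $T$ trials, the minimax regret against an adaptive adversary is $\Theta(T/\sqrt m)$ (Chen et al., 2020). Randomized expert algorithms facing an oblivious adversary need about $\sqrt{T\ln n}$ switches for optimal regret (Altschuler & Talwar, 2018). In both cases the count grows with $T$. Reusing an old preconditioner has also been analyzed for Newton's method (Doikov et al., 2023). We know of no previous tradeoff of this kind for multiplicative updates.

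Several of our tools are borrowed. A refresh in our algorithm is a mirror descent step (Beck & Teboulle, 2003), with the one-sided normalization of QMU. Its distance measure adds a square-root (Tsallis) term to relative entropy, a combination used for delayed bandits by Zimmert & Seldin (2020). The lower bound uses instances orthogonal to the learner's state (Kivinen et al., 1997; Abernethy et al., 2008) and the vertex argument of Beck & Fiala (1981). Moving the signal from one set of inputs to another was suggested by Bylander's second experiment.

## 2. Preliminaries

On trial $t$, a deterministic algorithm holds a weight vector $\mathbf w_t$, receives an instance $\mathbf x_t\in[-1,1]^n$, predicts $\widehat y_t=\mathbf w_t\cdot\mathbf x_t$, and receives an outcome $y_t\in\Re$. The total square and absolute losses on a sequence $S$ are written $\mathrm{Loss}_2$ and $\mathrm{Loss}_1$. The comparison class is

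$$\Delta=\Big\{\mathbf u\in\Re^n: u_i\ge0,\ \sum_i u_i\le1\Big\}.$$

Other bounds on the inputs and on the sum of weights follow by scaling. Negative target weights are handled by adding negated inputs. We write $\odot$ for the componentwise product and assume $n\ge4$.

A *piecewise additive algorithm of width $r$* holds, before trial $t$, a nonnegative *rate vector* $\mathbf p_t$ and a subspace $E_t$ of dimension at most $r$ that contains $\mathbf w_t$. Its update is *additive* if

$$\mathbf p_{t+1}=\mathbf p_t\quad\text{and}\quad E_{t+1}\subseteq E_t+\mathrm{span}(\mathbf p_t\odot\mathbf x_t).$$

Any other update is a *refresh*. All choices may depend arbitrarily on the past trials.

Width 1 allows the additive updates $\mathbf w_{t+1}=\beta_t\mathbf w_t+\alpha_t\,\mathbf p_t\odot\mathbf x_t$ for any scalars $\alpha_t,\beta_t$. Thus weight decay and changes to the global learning rate are free. Width 2 also allows momentum.

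Our square loss bounds have the form

$$\mathrm{Loss}_2(A,S)\le(1+c)\,\mathrm{Loss}_2(\mathbf u,S)+\frac{1+c}{c}K\qquad\text{for all }\mathbf u\in\Delta.\tag{1}$$

Gradient descent achieves $K=n$, and EG and QMU achieve $K=2\ln n$. LMU achieves $K=(20/9)\ln n$ provided that every $z_{t,i}\ge-1/7$ (Kivinen & Warmuth, 1997; Bylander, 2011).

Let $T\le\infty$ bound the number of trials. For $2\ln n\le K\le\min(n,T)$, define

$$k=\min\left(\sqrt{\frac TK},\frac nK\right),\qquad\Lambda=\ln\frac nk,\qquad\lambda=\frac{\Lambda}{\ln(K/\Lambda)},\qquad M(n,T,K)=k\lambda .$$

We will show that $M$ is the order of the number of refreshes needed. Here are its main regimes, where $0<\alpha<1$ is fixed.

| Bound $K$ | Trials $T$ | Order of $M$ |
|---|---|---|
| $3\ln n$ | $T\le n^{2-\alpha}$ | $\sqrt{T\ln n}$ |
| $3\ln n$ | $T\ge n^2$ | $n/\ln n$ |
| $n^\alpha$ | any | $\min(\sqrt{T/K},\,n/K)$ |
| any | $\infty$ | $n/K$ |

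## 3. Stale Multiplicative Update

The Stale Multiplicative Update (SMU) algorithm (Algorithm 1) runs LMU with a stored vector $\mathbf p$ in place of the current weights. It is piecewise additive with width 1. We call the trials between two refreshes an *epoch*, and the epochs with the same value of $j$ a *stage*. We write $\|\mathbf z\|_{\mathbf p}^2=\sum_ip_iz_i^2$.

**Algorithm 1** SMU

**Input:** learning rate $\eta>0$, bound $K$, accuracy $\epsilon\in(0,1/10]$, radius $\sigma>0$, period $B\in\{1,\dots,n\}\cup\{\infty\}$, last stage $J$.

Set $\mathbf w_1=\mathbf p=(1/n,\dots,1/n)$, $\mathbf Z=\mathbf 0$, and $V=j=m=0$.

**For** $t=1,2,\dots$

1. Get $\mathbf x_t$, predict $\widehat y_t=\mathbf w_t\cdot\mathbf x_t$, and get $y_t$.
2. Set $\delta_t=y_t-\widehat y_t$ (for $\mathrm{SMU}_2$) or $\delta_t=\mathrm{sign}(y_t-\widehat y_t)$ (for $\mathrm{SMU}_1$).
3. Set $\mathbf z_t=\eta\delta_t\mathbf x_t/(1+\epsilon)$ and $\mathbf w_{t+1}=\mathbf w_t+\mathbf p\odot\mathbf z_t$.
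4. Add $\mathbf z_t$ to $\mathbf Z$ and $\|\mathbf z_t\|_\infty^2$ to $V$. The epoch is *full* if $\max(V,\|\mathbf Z\|_{\mathbf p}^2)>4^j\sigma^2$.
5. If $j<J$, and the epoch is full or $t$ is a multiple of $B$, then refresh:
   - If the epoch is full, add 1 to $m$.
   - If $m\ge2K/(\epsilon2^j\sigma^2)$, add 1 to $j$ and set $m=0$ and $\mathbf p=(1/n,\dots,1/n)$. Otherwise replace $\mathbf p$ by the vector $\mathbf p'$ of (2).
   - Set $\mathbf w_{t+1}=\mathbf p$, $\mathbf Z=\mathbf 0$, and $V=0$.

To define the refresh in stage $j$, let $a=(1-\epsilon)^{-5}$, $s=2^{j+1}\sigma/\epsilon$, and

$$g(q)=\begin{cases}a+\dfrac{s}{\epsilon\sqrt q}&\text{if }q\ge1/B,\\[2mm] b&\text{if }0<q<1/B,\end{cases}$$

where $b>a$ solves $b\ln(b/a)=s\sqrt B$. If $B=\infty$, only the first case occurs. The new rates satisfy

$$\int_{p_i}^{p_i'}\frac{g(q)}{q}\,dq=Z_i-\mu,\tag{2}$$

where $\mu$ is the least nonnegative number for which $\sum_ip'_i\le1$. If $g$ were identically 1, this would be the exponentiated update $p_i'=p_ie^{Z_i-\mu}$. The function $g$ damps that update.

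**Theorem 1** *For every $\nu>0$ there is a constant $C_\nu$ with the following property. Let $(2+\nu)\ln n\le K\le\min(n,T)$. The parameters $\epsilon,\sigma,B,J$ can be chosen from $\nu,n,T,K$ so that SMU makes at most $C_\nu M(n,T,K)$ refreshes on every finite sequence $S$ of at most $T$ trials, and*

$$\sum_t\delta_t(\mathbf u\cdot\mathbf x_t-\widehat y_t)\le\frac K{2\eta}+\frac\eta2\sum_t\delta_t^2\qquad\text{for all }\mathbf u\in\Delta.\tag{3}$$

*This holds for every $\eta>0$ and for any real numbers $\delta_t$ in Step 2. In particular, $\mathrm{SMU}_2$ with $\eta=c/(1+c)$ satisfies (1) for any $c>0$, and*

$$\mathrm{Loss}_1(\mathrm{SMU}_1,S)\le\mathrm{Loss}_1(\mathbf u,S)+\frac K{2\eta}+\frac{\eta|S|}2 .$$

Taking $T=\infty$ and $K=(2+\nu)\ln n$ gives the bounds of EG, up to the factor $1+\nu/2$ on the $\ln n$ term, with $O(n/\ln n)$ refreshes in total. The bound on the count does not depend on the outcomes or on $\eta$. No condition like $z_{t,i}\ge-1/7$ is needed, because the weights may become negative while the rates stay positive.

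The reason the count is finite is the factor $a>1$. The weights move faster during an epoch than the rates move at its end, and the difference leaves a surplus of order $\sigma^2$ in the analysis of every full epoch of the first stage. After about $K/\sigma^2$ full epochs, the surplus pays for starting over with twice the bound and twice the radius. The next stage then needs only half as many refreshes.

The square root in $g$ determines how large $\sigma$ can be. An input with rate $q$ can accumulate $|Z_i|\approx\sigma/\sqrt q$ without filling the epoch, so its update must be damped by this amount. The damping adds about $\sigma\sqrt n$ to the loss bound. This allows $\sigma\approx K/\sqrt n$, which gives $K/\sigma^2\approx n/K$. For small $T$, periodic refreshes limit $|Z_i|$ more cheaply, and the constant $b$ takes over for small rates.

## 4. Lower Bound

We next show that no schedule of refreshes and no rule for choosing the rates does better by more than a constant factor.

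**Theorem 2** *There is an absolute constant $C$ with the following property. Let $T$ be finite, let $2\ln n\le K\le\min(n,T)$, and let $A$ be piecewise additive with width $r$. Suppose that either*

*(a) $k\ge Cr^2$ and $m^\ast=M(n,T,K)/(Cr)$, or*

*(b) $k\ge C$, $r\le T\le\sqrt n$, and $m^\ast=M(n,T,K)/C$.*

*Then there is a $\gamma\ge2\sqrt{K/T}$ such that, for every $y\in\Re$, there are a vector $\mathbf u\in\Delta$ and a sequence $S$ of at most $T$ trials with*

$$y_t=y,\qquad\widehat y_t=0,\qquad\mathbf u\cdot\mathbf x_t=\gamma\qquad\text{on every trial},$$

*and either $S$ has $T$ trials or $A$ makes at least $m^\ast$ refreshes on $S$.*

*Consequently, if $A$ always makes fewer than $m^\ast$ refreshes in $T$ trials, then for every $c>0$ each of the following holds for some $\mathbf u\in\Delta$ and some $S$ of length $T$:*

$$\mathrm{Loss}_2(A,S)\ge(1+c)\,\mathrm{Loss}_2(\mathbf u,S)+4\,\frac{1+c}cK,$$

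$$\mathrm{Loss}_1(A,S)\ge\mathrm{Loss}_1(\mathbf u,S)+2\sqrt{KT}.$$

For comparison, $\mathrm{SMU}_1$ with $\eta=\sqrt{K/T}$ has extra loss at most $\sqrt{KT}$. So for any fixed width, part (a) matches Theorem 1 for both losses. The condition on $k$ excludes only values of $K$ within a constant factor of $\min(n,T)$, where $M$ is bounded. The case $T=\infty$ follows by taking any finite $T\ge n^2/K$.

Part (b) covers algorithms that recombine all past instances on every trial, such as ridge regression on rescaled inputs. When $n\ge T^2$, they need as many refreshes as SMU does, up to a constant factor.

Noise is not the source of the difficulty. With $y=\gamma$ the target has zero loss, while an algorithm with too few refreshes has square loss at least $4K$.

## 5. Classification

For classification the labels are $y_t=\pm1$, and the predicted label is positive exactly when $\widehat y_t>0$. Call a sequence *$U$-separable*, for $U\ge1$, if some nonnegative weight vector with sum at most $U$ has margin at least 1 on every trial. We run SMU on the mistaken trials only, with $\delta_t=y_t$ and $\eta=1/U$.

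**Theorem 3** *Let $(2+\nu)\ln n\le K\le n$ and $T=\lfloor KU^2\rfloor+1$. On a $U$-separable sequence of any length, SMU makes at most $KU^2$ mistakes and at most $C_\nu M(n,T,K)$ refreshes.*

*Conversely, let $\min(U,n/K)\ge Cr^2$. If an algorithm of width $r$ makes at most $KU^2$ mistakes on every $U$-separable sequence, then it makes at least $M(n,T,K)/(Cr)$ refreshes on one of them.*

Algorithms in the Winnow family (Littlestone, 1988) make $O(U^2\ln n)$ mistakes and update multiplicatively on each one. For $C\le U\le\sqrt n$ and large $n$, the theorem says that $\Theta(U\ln n)$ multiplicative updates are necessary and sufficient for such a bound. The other updates can be Perceptron steps on rescaled inputs.

## 6. Conclusion

We have determined the number of multiplicative updates needed for loss bounds between those of gradient descent and EG. For the bound of EG, it grows like $\sqrt{T\ln n}$ at first and levels off at order $n/\ln n$.

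These results concern the number of refreshes, and we have not optimized the constants. An ordinary trial of SMU uses $O(n)$ basic arithmetic operations, as a trial of LMU does, but a refresh must solve (2). We leave open the tradeoff for full matrices of rates, for large width when $T>\sqrt n$, and for randomized algorithms on oblivious sequences.

## A. Appendix: Proofs

We first record some facts about the parameters. Because $K\le n/k\le n$, we have $1\le\ln K\le\Lambda\le K/2$. Hence, with $v=K/\Lambda\ge2$,

$$1\le\lambda\le\frac\Lambda{\ln2}\le K,\qquad v-1\le\frac K\lambda=v\ln v\le v^2.\tag{4}$$

In Lemmas 4–7 the stage $j$ is fixed, $\sigma_j=2^j\sigma$, and $\mathbf p\in\Delta$ has positive entries. Note that $s=2\sigma_j/\epsilon$ and $1<a<2$. Our distance measure is

$$d(\mathbf u,\mathbf p)=\sum_{i=1}^n\int_{p_i}^{u_i}(u_i-q)\frac{g(q)}q\,dq .$$

It is nonnegative and convex in $\mathbf u$. For $g\equiv1$ it is unnormalized relative entropy. Let $\phi$ be an antiderivative of $g(q)/q$. Since $g\ge a$, the function $\phi$ is an increasing bijection from $(0,\infty)$ to $\Re$, so (2) is well defined. We also use the convex function

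$$\Psi(\mathbf G)=\max_{\mathbf q\in\Delta}\big[(\mathbf q-\mathbf p)\cdot\mathbf G-d(\mathbf q,\mathbf p)\big].$$

For finite $B$, let $H=s\sqrt B$. Then $H=b\ln(b/a)\ge b-a$.

### A.1. Lemmas

Lemma 4 gives the cost of damping at the start of a stage.

**Lemma 4** *If $\mathbf p=(1/n,\dots,1/n)$ and $\mathbf u\in\Delta$, then $d(\mathbf u,\mathbf p)\le a\ln n+\Gamma(s)$, where*

$$\Gamma(s)=\begin{cases}4s\sqrt n/\epsilon&\text{if }B=\infty,\\[1mm] \dfrac{3H}\epsilon+\dfrac{5H\ln(n/B)}{\ln(2+H)}&\text{if }B\le n.\end{cases}$$

*Moreover, $\Gamma(2s)\le2\Gamma(s)$.*

**Proof:** By convexity, we may assume that $\mathbf u$ is zero or a standard basis vector. Write $g=a+g_1$. The constant $a$ contributes $a$ or $a\ln n$, respectively. The function $g_1$ contributes at most

$$n\int_0^{1/n}g_1(q)\,dq+\int_{1/n}^1\frac{g_1(q)}q\,dq .$$

If $B=\infty$, each term is at most $2s\sqrt n/\epsilon$. If $B\le n$, the sum is at most $(b-a)(1+\ln(n/B))+2H/\epsilon$. We have $b-a\le H$. Also $2+H\le3b^2\le12(b/a)^2$, so

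$$(b-a)\ln(2+H)\le(b-a)\ln12+2b\ln(b/a)\le5H.$$

This gives the bound. The last claim is immediate from the formula. ∎

Lemma 5 is the usual mirror descent inequality for a refresh.

**Lemma 5** *Let $\mathbf p'$ be given by (2) with $\mathbf Z=\mathbf G$. For every $\mathbf u\in\Delta$,*

$$(\mathbf u-\mathbf p)\cdot\mathbf G\le d(\mathbf u,\mathbf p)-d(\mathbf u,\mathbf p')+\Psi(\mathbf G).$$

**Proof:** By the definition of $d$,

$$d(\mathbf u,\mathbf p)-d(\mathbf u,\mathbf p')-d(\mathbf p',\mathbf p)=\sum_i(u_i-p'_i)(\phi(p'_i)-\phi(p_i))=\sum_i(u_i-p_i')(G_i-\mu).$$

Either $\mu=0$ or $\sum_ip_i'=1$, so this is at least $(\mathbf u-\mathbf p')\cdot\mathbf G$. Now use $(\mathbf p'-\mathbf p)\cdot\mathbf G-d(\mathbf p',\mathbf p)\le\Psi(\mathbf G)$. ∎

Lemma 6 bounds $\Psi$ by quadratic functions. Its second part allows large coordinates where the rates are small. Let $\rho(q)=\min(q^{-1/2},\sqrt B)$, and note that $\rho(p_i)\ge1$.

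**Lemma 6** *(i) For every $\mathbf G$, we have $\Psi(\mathbf G)\le\|\mathbf G\|_\infty^2/(2a)$.*

*(ii) If $|G_i|\le s\rho(p_i)$ for all $i$, then $\Psi(\mathbf G)\le\|\mathbf G\|_{\mathbf p}^2/(2a(1-\epsilon))$.*

**Proof:** (i) Let $\mathbf q\in\Delta$. Using $g\ge a$ and then the Cauchy–Schwarz inequality,

$$d(\mathbf q,\mathbf p)\ge a\int_0^1(1-\tau)\sum_i\frac{(q_i-p_i)^2}{p_i+\tau(q_i-p_i)}\,d\tau\ge\frac a2\|\mathbf q-\mathbf p\|_1^2 .$$

The claim follows from $(\mathbf q-\mathbf p)\cdot\mathbf G\le\|\mathbf q-\mathbf p\|_1\|\mathbf G\|_\infty$.

(ii) We first show that, for positive numbers $p$ and $q$,

$$\phi(q)-\phi(p)\le s\rho(p)\quad\Longrightarrow\quad\frac q{g(q)}\le\frac p{a(1-\epsilon)}.\tag{5}$$

This is clear for $q\le p$, so let $q>p$.

Suppose that $p\ge1/B$. The hypothesis gives $(2s/\epsilon)(p^{-1/2}-q^{-1/2})\le sp^{-1/2}$. Hence $p/q\ge(1-\epsilon/2)^2\ge1-\epsilon$, which proves (5).

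Suppose that $p<1/B$, and let $q'=\min(q,1/B)$. The hypothesis gives $b\ln(q'/p)\le H=b\ln(b/a)$, so $q'/b\le p/a$. This proves (5) if $q<1/B$. If $q\ge1/B$, the previous case, applied with $1/B$ in place of $p$, gives $q\le q'/(1-\epsilon)$. Then $g(q)\ge a+H\sqrt{1-\epsilon}/\epsilon\ge a+H\ge b$, and (5) follows again.

Now drop the constraint $\sum_iq_i\le1$ from the definition of $\Psi$. The maximum separates into $\sum_i\omega_i(G_i)$, where the maximizer for $\omega_i(z)$ is $q=\phi^{-1}(\phi(p_i)+z)$. We have $\omega_i(0)=0$ and $\omega_i'(z)=q-p_i$, which is continuous and vanishes at $z=0$. Except at one point at most, $\omega_i''(z)=q/g(q)$. Applying (5) and integrating twice gives $\omega_i(G_i)\le p_iG_i^2/(2a(1-\epsilon))$. ∎

Lemma 7 shows that a full epoch leaves a surplus. Let $\zeta_t=\|\mathbf z_t\|_\infty$. For a set $I$ of trials and a fixed $\mathbf u\in\Delta$, define

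$$R(I)=\sum_{t\in I}\Big[\mathbf z_t\cdot(\mathbf u-\mathbf w_t)-\frac{1+\epsilon}2\zeta_t^2\Big].$$

**Lemma 7** *Let $I$ be an epoch, possibly unfinished, with rate vector $\mathbf p$ in a stage $j<J$. Let $\mathbf G=\sum_{t\in I}\mathbf z_t$, and let $\mathbf p'$ be given by (2) with $\mathbf Z=\mathbf G$. Then*

$$R(I)\le d(\mathbf u,\mathbf p)-d(\mathbf u,\mathbf p').$$

*If the epoch is full, then $\epsilon\sigma_j^2/2$ can be subtracted from the right side.*

**Proof:** Let $\mathbf z$ be the last step of the epoch, $\zeta=\|\mathbf z\|_\infty$, $\mathbf Y=\mathbf G-\mathbf z$, and $V=\sum_{t\in I}\zeta_t^2$. During the epoch, $\mathbf w_t=\mathbf p+\mathbf p\odot\sum_{t'\in I,\,t'<t}\mathbf z_{t'}$. Expanding $\|\mathbf G\|_{\mathbf p}^2$ gives

$$\sum_{t\in I}\mathbf z_t\cdot(\mathbf u-\mathbf w_t)=(\mathbf u-\mathbf p)\cdot\mathbf G-\frac12\|\mathbf G\|_{\mathbf p}^2+\frac12\sum_{t\in I}\|\mathbf z_t\|_{\mathbf p}^2 .$$

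Using $\|\mathbf z_t\|_{\mathbf p}\le\zeta_t$ on every trial but the last, we obtain

$$R(I)\le(\mathbf u-\mathbf p)\cdot\mathbf G-Q-\frac\epsilon2V,\qquad Q=\frac12\big(\|\mathbf G\|_{\mathbf p}^2+\zeta^2-\|\mathbf z\|_{\mathbf p}^2\big).\tag{6}$$

Clearly $2Q\ge\|\mathbf G\|_{\mathbf p}^2$. Also,

$$2Q=\|\mathbf Y\|_{\mathbf p}^2+2\sum_ip_iY_iz_i+\zeta^2\ge(\zeta-\|\mathbf Y\|_{\mathbf p})^2 .$$

Before its last trial the epoch was not full and had fewer than $B$ trials. Therefore $\|\mathbf Y\|_{\mathbf p}\le\sigma_j$ and, by Cauchy–Schwarz, $\|\mathbf Y\|_\infty\le\sigma_j\sqrt B$. Together these give $|Y_i|\le\sigma_j\rho(p_i)$.

We claim that $\Psi(\mathbf G)\le(1-\epsilon)Q$. If $\zeta\le\sigma_j/\epsilon$, then $|G_i|\le s\rho(p_i)$, and the claim follows from Lemma 6(ii). If $\zeta>\sigma_j/\epsilon$, then convexity and both parts of Lemma 6 give

$$\Psi(\mathbf G)\le\epsilon\,\Psi\Big(\frac{\mathbf Y}\epsilon\Big)+(1-\epsilon)\Psi\Big(\frac{\mathbf z}{1-\epsilon}\Big)\le\frac{\sigma_j^2/\epsilon+\zeta^2}{2a(1-\epsilon)}\le\frac{(1+\epsilon)(1-\epsilon)^4\zeta^2}{2}.$$

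In this case $Q\ge(1-\epsilon)^2\zeta^2/2$, so the claim holds as well.

Combining the claim with (6) and Lemma 5,

$$R(I)\le d(\mathbf u,\mathbf p)-d(\mathbf u,\mathbf p')-\frac\epsilon2\big(\|\mathbf G\|_{\mathbf p}^2+V\big).$$

For a full epoch the last parenthesis exceeds $\sigma_j^2$. ∎

Lemma 8 constructs the adversary. It puts the signal where the rates are smallest and uses other inputs to cancel what the algorithm learns.

**Lemma 8** *Let $\kappa,h,\ell,r,T$ be positive integers and $0<\gamma\le1/\kappa$. Suppose that*

$$2\kappa r(4h)^\ell\le n,\qquad h\ell\ge32\gamma^2T,$$

*and that $\kappa h\ge8r$ or $\gamma=1/\kappa$. For every algorithm of width $r$ and every $y$, there are a vector $\mathbf u\in\Delta$ and a sequence of at most $T$ trials with $y_t=y$, $\widehat y_t=0$, and $\mathbf u\cdot\mathbf x_t=\gamma$ throughout, such that either the sequence has $T$ trials or the algorithm makes at least $\kappa\ell/4$ refreshes on it.*

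**Proof:** Form $\kappa$ disjoint groups, each with $r(4h)^\ell$ disjoint pairs of inputs. Unused inputs are always zero. Every group has a shrinking set of *candidate* pairs, initially all of its pairs. At the end we select one remaining candidate from each group, and $\mathbf u$ puts weight $1/(2\kappa)$ on both inputs of each selected pair.

The trials come in blocks, and each block *uses* one group. A group that has been used $i$ times has $r(4h)^{\ell-i}$ candidates, and it is *live* if $i<\ell$. We check below that more than $\kappa/2$ groups are live whenever a block starts. Let $\beta=\kappa\gamma\le1$.

*Starting a block.* Let $\mathbf p$ and $E$ be the algorithm's current rate vector and subspace. Divide the candidates of every live group into $h$ equal cells. This gives $N>\kappa h/2$ cells, each with at least $4r$ pairs.

Assign a coefficient in $[-1,1]$ to each pair of cell $j$. Let $\mathbf f_j^+$ put this coefficient on both inputs of the pair. Let $\mathbf f_j^-$ put it on the first input and its negative on the second. Both vectors are zero outside the cell.

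Requiring $\mathbf f_j^+\perp E$ and $\mathbf f_j^-\perp E$ imposes at most $2r$ homogeneous linear equations on the coefficients. Choose a vertex of the resulting polytope. All but at most $2r$ of its coefficients are $\pm1$. After negating it if necessary, at least a quarter of the coefficients are $+1$.

Let $m_j=\|\mathbf f_j^+\|_{\mathbf p}^2=\|\mathbf f_j^-\|_{\mathbf p}^2$, and number the cells so that $m_1$ is smallest. The block uses the group containing cell 1. Its new candidates are exactly a quarter of the pairs of cell 1, all with coefficient $+1$. Define

$$\mathbf f_1=\mathbf f_1^+,\qquad\mathbf f_j=\sqrt{m_1/m_j}\;\mathbf f_j^-\quad(j\ge2),$$

taking $\mathbf f_j=\mathbf 0$ if $j\ge2$ and $m_j=0$. These vectors have disjoint supports and entries in $[-1,1]$, and each has $\|\mathbf f_j\|_{\mathbf p}^2=m_1$. Whichever candidates are finally selected, $\mathbf u\cdot\mathbf f_1=1/\kappa$ and $\mathbf u\cdot\mathbf f_j=0$ for $j\ge2$.

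*Trials of a block.* The block lasts for $\lceil N/(4\beta^2)\rceil$ trials or until a refresh, whichever comes first. Each instance has the form $\mathbf x_t=\sum_j\xi_j\mathbf f_j$, with $\boldsymbol\xi\in[-1,1]^N$ and $\xi_1=\beta$. Thus $\mathbf x_t\in[-1,1]^n$ and $\mathbf u\cdot\mathbf x_t=\gamma$.

Let $F_t\subseteq\Re^N$ be the image of $E_t$ under the map $\mathbf w\mapsto(\mathbf w\cdot\mathbf f_1,\dots,\mathbf w\cdot\mathbf f_N)$. At the start of the block, $F_t=\{\mathbf 0\}$. The map sends $\mathbf p\odot\mathbf x_t$ to $m_1\boldsymbol\xi$, so an additive update gives $F_{t+1}\subseteq F_t+\mathrm{span}(\boldsymbol\xi)$. If we choose $\boldsymbol\xi\perp F_t$, then $\widehat y_t=0$.

Let $P_t$ be the orthogonal projection onto $F_t$, let $\mathbf e_1$ be the first standard basis vector of $\Re^N$, and let $\pi_t=\|P_t\mathbf e_1\|_2^2$. We show by induction that a suitable $\boldsymbol\xi$ exists and that each additive update increases $\pi_t$ by at most $2\beta^2/N$.

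Fewer than $N/(4\beta^2)$ trials of the block precede the current one, so $\pi_t\le1/2$. The vector $\beta(\mathbf e_1-P_t\mathbf e_1)/(1-\pi_t)$ is orthogonal to $F_t$. Its first coordinate is $\beta$, and its squared length is $\beta^2/(1-\pi_t)\le2\beta^2$. Hence it belongs to the polytope

$$\{\boldsymbol\xi\in[-1,1]^N:\ \xi_1=\beta,\ \boldsymbol\xi\perp F_t\}.$$

Choose $\boldsymbol\xi$ to be a vertex of this polytope. At most $\dim F_t$ of $\xi_2,\dots,\xi_N$ differ from $\pm1$, so

$$\|\boldsymbol\xi\|_2^2\ge\beta^2+N-1-\dim F_t\ge N/2 .$$

For the last inequality, if $\kappa h\ge8r$, use $\dim F_t\le r$ and $N>4r$. If $\beta=1$, use the fact that $\dim F_t$ is at most the number of preceding trials in the block, which is less than $N/4$. Because $\boldsymbol\xi\perp F_t$, an additive update gives $\pi_{t+1}\le\pi_t+\beta^2/\|\boldsymbol\xi\|_2^2\le\pi_t+2\beta^2/N$. This completes the induction.

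*Counting blocks.* We stop after $T$ trials or as soon as there have been at least $\kappa\ell/4$ refreshes. Suppose that a new block is about to start. Fewer than $\kappa\ell/4$ earlier blocks ended with a refresh. By induction, every other earlier block had more than $\kappa h/(8\beta^2)$ trials, so there are at most $8\kappa\gamma^2T/h\le\kappa\ell/4$ of them. Fewer than $\kappa\ell/2$ blocks have therefore been played, and more than $\kappa/2$ groups are live. ∎

### A.2. Proof of Theorem 1: SMU Bounds

*Parameters.* Choose $\epsilon\in(0,1/10]$, depending only on $\nu$, so that

$$\frac a{2+\nu}+\epsilon\le\frac1{2(1+\epsilon)}.$$

Then choose $\theta\in(0,1)$ so that $4\theta/\epsilon+5\theta\log_2(2/\theta)\le\epsilon$. Let $D=K/(2(1+\epsilon))$, and let $J$ be the least integer with $2^JD\ge2\min(n,T)/\epsilon$. We set $\sigma=\epsilon s_0/2$, where $s_0$ and $B$ will satisfy

$$\Gamma(s_0)\le\epsilon K,\qquad K/s_0^2\le2k\lambda/\theta^2,\tag{7}$$

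and at most $k\lambda$ trial numbers will be multiples of $B$.

If $k=n/K$, take $B=\infty$ and $s_0=\theta K/\sqrt n$. The requirements are immediate.

Otherwise $T=k^2K$ and $kK<n$. Take $B=\lceil kK/\lambda\rceil$, and choose $s_0$ so that $H=s_0\sqrt B=\theta K/\lambda$. By (4), $k\le B\le\min(n,2kK/\lambda)$. This gives the second part of (7), and also $T/B\le k\lambda$. Again by (4), $2+H\ge\theta v$, so $\ln v\le\log_2(2/\theta)\ln(2+H)$. Since $\ln(n/B)\le\Lambda=\lambda\ln v$, we obtain

$$\Gamma(s_0)\le3\theta K/\epsilon+5\theta K\log_2(2/\theta)\le\epsilon K.$$

*Number of refreshes.* The number of refreshes that end a full epoch is at most

$$\sum_{j<J}\Big\lceil\frac{2K}{\epsilon2^j\sigma^2}\Big\rceil\le J+\frac{16K}{\epsilon^3s_0^2}\le J+\frac{32k\lambda}{\epsilon^3\theta^2}.$$

There are at most $k\lambda$ others. Since $\min(n,T)\le k^2K$, we have $J\le1+\log_2(5k^2/\epsilon)$. The total is at most $C_\nu k\lambda$.

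*Proof of (3).* By Lemma 4 and (7), the distance at the start of a stage $j<J$ is at most $2^j(a\ln n+\epsilon K)\le2^jD$. Adding Lemma 7 over its epochs shows that $R\le2^jD$ for such a stage, whether or not it is finished. If it is finished, its full epochs leave a total surplus of at least $2^jK\ge2^{j+1}D$, so $R\le-2^jD$.

Stage $J$ is a single epoch with uniform $\mathbf p$. The derivation of (6) still applies, and gives

$$R\le(\mathbf u-\mathbf p)\cdot\mathbf G-\frac1{2n}\|\mathbf G\|_2^2-\frac\epsilon2\sum_t\zeta_t^2 .$$

This is at most $n\|\mathbf u-\mathbf p\|_2^2/2\le n/2$. It is also at most $\sum_t(2\zeta_t-\epsilon\zeta_t^2/2)\le2T/\epsilon$. Hence $R\le2^JD$ for this stage.

If the sequence ends in stage $j$, it follows that

$$R(S)\le-\sum_{i<j}2^iD+2^jD=D.$$

Multiplying by $(1+\epsilon)/\eta$ and using $\zeta_t\le\eta|\delta_t|/(1+\epsilon)$ gives (3).

*Loss bounds.* Let $e_t=y_t-\mathbf u\cdot\mathbf x_t$. For $\mathrm{SMU}_2$ with $\eta=c/(1+c)$,

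$$\delta_t(\mathbf u\cdot\mathbf x_t-\widehat y_t)=\delta_t^2-\delta_te_t\ge\frac{1+\eta}2\delta_t^2-\frac{e_t^2}{2(1-\eta)}.$$

Substituting this in (3) gives (1). For $\mathrm{SMU}_1$, use $\delta_t(\mathbf u\cdot\mathbf x_t-\widehat y_t)\ge|y_t-\widehat y_t|-|e_t|$ and $\delta_t^2\le1$. ∎

### A.3. Proof of Theorem 2: Lower Bound

Let $C_0=2052$. Fix an absolute constant $\theta_0\in(0,1)$ with $\theta_0(2+\log_2(C_0/\theta_0))\le1/3$, and let $C=32C_0/\theta_0$. Set

$$\ell=\max(1,\lfloor\theta_0\lambda\rfloor),\qquad h=\lceil512K/\ell\rceil .$$

Then $\theta_0\lambda/2\le\ell\le K$, $h\ell\ge512K$, and $4h\le C_0K/\ell$.

If $\ell=1$, then $(4h)^\ell\le C_0K$. If $\ell\ge2$, then $\ell\le\theta_0\lambda$. The function $x\ln(C_0K/x)$ is increasing on $(0,K]$, so (4) gives

$$\ell\ln(4h)\le\theta_0\lambda\ln\frac{C_0v^2}{\theta_0}\le\theta_0\Lambda\Big(2+\log_2\frac{C_0}{\theta_0}\Big)\le\frac\Lambda3 .$$

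In both cases,

$$(4h)^\ell\le\max\big(C_0K,\ (n/k)^{1/3}\big).\tag{8}$$

For part (a), take $\kappa=\lfloor k/(2C_0r)\rfloor$ and $\gamma=2\sqrt{K/T}$. Then $\kappa\ge8r$, $\gamma\le2/k\le1/\kappa$, and $32\gamma^2T=128K\le h\ell$. Since $K\le n/k$, (8) is at most $C_0n/k$, so $2\kappa r(4h)^\ell\le n$. Lemma 8 applies, and

$$\frac{\kappa\ell}4\ge\frac{\theta_0k\lambda}{32C_0r}=m^\ast.$$

For part (b), we have $\sqrt{TK}\le T\le n$, so $k=\sqrt{T/K}$. Take $\kappa=\lfloor k/2\rfloor$ and $\gamma=1/\kappa\in[2/k,4/k]$. Then $32\gamma^2T\le512K\le h\ell$. Because $n\ge T^2$,

$$\frac n{kT}\ge\frac Tk=kK\ge C_0K,\qquad\frac nk\ge T^{3/2}.$$

So (8) is at most $n/(kT)$, and $2\kappa r(4h)^\ell\le n$. Lemma 8 applies, and $\kappa\ell/4\ge\theta_0k\lambda/32\ge m^\ast$.

Finally, suppose that $A$ always makes fewer than $m^\ast$ refreshes, so that the sequence has $T$ trials. For square loss, take $y=(1+c)\gamma/c$. Then

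$$\mathrm{Loss}_2(A,S)-(1+c)\mathrm{Loss}_2(\mathbf u,S)=T\big(y^2-(1+c)(y-\gamma)^2\big)=\frac{1+c}cT\gamma^2\ge4\,\frac{1+c}cK.$$

For absolute loss, take $y=\gamma$. Then $\mathbf u$ has no loss, and $A$ has loss $T\gamma\ge2\sqrt{KT}$. ∎

### A.4. Proof of Theorem 3: Classification Bounds

A sequence is $U$-separable exactly when some $\mathbf u\in\Delta$ has $y_t\,\mathbf u\cdot\mathbf x_t\ge1/U$ on all trials. On a mistake, $y_t\widehat y_t\le0$. If SMU made $T$ mistakes, then (3), applied to the first $T$ of them, would give

$$\frac TU\le\frac{KU}2+\frac T{2U}.$$

This says that $T\le KU^2$, which is false. So SMU processes fewer than $T$ trials, and Theorem 1 bounds its refreshes.

For the converse, note that $KU^2<T\le4KU^2$, so $k\ge\min(U,n/K)\ge Cr^2$. Apply Theorem 2(a) with $y=1$. The resulting sequence is $U$-separable because $\gamma\ge2\sqrt{K/T}\ge1/U$. Every prediction is zero, so every trial is a mistake. The sequence therefore has fewer than $T$ trials, and the algorithm makes at least $M(n,T,K)/(Cr)$ refreshes on it. ∎
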